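\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\tp}{\widetilde{\pi}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theo]{Model Assumptions}
\newtheorem{example}[theo]{Example}
\numberwithin{equation}{section}

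\title{How Many Past Tariffs Replace a Price Experiment?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation of insurance prices usually rests on a randomized price experiment. We ask how many deterministic past tariffs can take its place when the expected reward is a polynomial of degree $q$ in the price, with coefficients that depend on the policyholder. Although $q+1$ tariffs identify the value of a new tariff, we show that twice as many are needed in general to estimate it at the rate $n^{-1/2}$, and that $2q+2$ tariffs in general position always suffice. No finite degree of smoothness in the policyholder's features lowers this threshold. We determine the minimax rate, including its logarithmic factors, for every number of tariffs and every H\"older exponent. The history enters the power of $n$ only through the number of tariffs and the largest number of them that quote one price to the same policyholder. Modified kernelized inverse propensity score estimators attain these rates, and we give matching regret bounds for policy optimization.
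\end{abstract}

\section{Introduction}

Insurers revise their tariffs regularly, and each revision shows how policyholders respond to different prices. Such a history is not a price experiment. A tariff is deterministic, so two customers with the same features receive the same quote while it is in force. Where randomized quotes are ruled out for commercial or regulatory reasons, the history may nevertheless be the only source of information on demand.

\citet{GSW} treat insurance pricing as a problem of off-policy evaluation. They assume that the expected reward is a combination of $q+1$ known functions of the price, and they leave its dependence on the features unrestricted. Their kernelized inverse propensity score (IPS) estimator is then unbiased, even at prices that were never offered. It is related to the estimators of \citet{Swaminathan} and \citet{Demirer}. The logging policy may change over time, but each logging policy has to randomize over at least $q+1$ prices. Their regression assumption suggests that the changes alone could do this work, since $q+1$ deterministic tariffs quote $q+1$ different prices to almost every policyholder. The obstacle is that tariffs cross. A revision typically raises some prices and lowers others, and in between it provides almost no price variation.

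Pooling several logging policies has been studied by \citet{Agarwal}, \citet{Kallus} and \citet{Huh}, under the assumption that the pooled policy covers the actions of interest. For deterministic logging, \citet{Narita} use the boundaries between the regions assigned to different actions, and \citet{Tanaka} consider ranking policies. It is well understood that heavy-tailed weights slow down estimation, see \citet{Khan} and \citet{Dorn}. Following \citet{Donoho}, \citet{Mou} bound the minimax risk from below by a modulus of continuity, and they attain this bound over balls of reproducing kernel Hilbert spaces.

The closest results come from panel econometrics, where a regression with individual coefficients is fitted to a few periods. \citet{Chamberlain} derives the efficiency bound. When there are exactly as many periods as coefficients, \citet{GP} discard units whose design matrix has a small determinant, and they approach the rate $n^{-1/3}$. \citet{SU} and \citet{CJR} reduce the resulting bias by local polynomials and allow more general laws of the determinant. These models also contain common time effects, which we do not consider. \citet{PY} stress that moments can fail to exist even with spare periods. In these papers, the behavior of the determinant near zero is an assumption, and the rates are those of particular estimators. Infinite variances of polynomial fits at random points were also observed by \citet{SG}. We are not aware of earlier work that finds the number of tariffs (or periods) needed for a general degree $q$, or the minimax rates below this number.

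We obtain four results. First, with $p$ continuous features, the smallest number of tariffs in general position that guarantees the rate $n^{-1/2}$ is
\[
q+2+\min\{q,\lfloor p/2\rfloor\},
\]
which equals $2q+2$ for $p\ge 2q$. A quadratic reward thus needs six tariffs rather than three. Second, we find the minimax rates. Suppose that there are $q+1+r$ tariffs, that the largest number meeting at one price is $s+1$, and that the coefficients have smoothness $\gamma\ge0$. For $s>2r$ the rate is
\[
n^{-(\gamma+s)/(2\gamma+3s-2r)},
\]
with an extra logarithmic factor if $r=\gamma=0$. For $s\le 2r$ it is $n^{-1/2}$ times an explicit power of $\log n$. The lower bounds hold for each fixed history, provided that the new tariff offers a new price at an interior crossing of the worst type. Third, we give matching upper and lower bounds on the regret of policy optimization. Fourth, we show that trimming on the determinant loses a power of $n$ when $r=\gamma=0$ and three or more tariffs meet.

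Section~\ref{sec:problem} sets out the model, and Section~\ref{sec:value} pools the tariffs into one kernel. Section~\ref{sec:kernel} studies this kernel near crossings and proves the main results, Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}. Section~\ref{sec:opt} deals with policy optimization. Section~\ref{sec:app} applies the results to typical tariff histories and compares them with determinant trimming.

\section{Problem formulation}\label{sec:problem}

After rescaling, the features $\bX$ take values in $\cX=[0,1]^p$, and the price $A$ and the reward $R$ take values in $[0,1]$. A \emph{tariff} is a measurable map $\pi:\cX\to[0,1]$. Its value is
\[
V(\pi)=\E[\varrho(\bX,\pi(\bX))],
\]
where $\varrho(\bx,a)$ is the expected reward from quoting the price $a$ to a policyholder with features $\bx$.

There are $d$ known past tariffs $\tp_1,\dots,\tp_d$, and we abbreviate $z_j=z_j(\bx)=\tp_j(\bx)$. At a point $\bx_0$, the indices $1,\dots,d$ split into \emph{classes} of tariffs quoting the same price. Choose a representative in each class. Let $\by(\bx)$ collect the differences $z_j(\bx)-z_{j'}(\bx)$, where $j$ runs over the other indices and $j'$ represents the class of $j$ at $\bx_0$.

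\begin{ass}\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] We observe independent tuples $(\bX_{ij},A_{ij},R_{ij})$, $1\le i\le n$, $1\le j\le d$, with $A_{ij}=\tp_j(\bX_{ij})$. The features have a common density $\phi$ that is bounded and bounded away from zero on $\cX$.
\item[(ii)] The conditional law of the reward, given features and price, is the same for all observations. For some $q\ge1$, its mean is
\[
\varrho(\bx,a)=\bff(a)^\top\bbeta(\bx),\qquad \bff(a)=(1,a,\dots,a^q)^\top .
\]
\item[(iii)] The past tariffs extend to $C^\infty$ functions on a neighborhood of $\cX$. They are in \emph{general position}: at every $\bx_0\in\cX$, the gradients of the components of $\by$ are linearly independent.
\end{enumerate}
\end{ass}

Item (ii) is the regression assumption of \citet{GSW} with a polynomial basis; other bases are treated in Section~\ref{sec:ext}. By Sard's theorem, any smooth tariffs are in general position after adding almost any vector of constants. By (iii) and the inverse function theorem, $\by$ is part of a coordinate system on every small ball $U$ around $\bx_0$. This has the following consequence.
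\begin{enumerate}
\item[(D)] On the event $\{\bX\in U\}$, the vector $\by(\bX)$ has a bounded density. If $\bx_0$ is an interior point of $\cX$, this density is bounded away from zero near the origin.
\end{enumerate}

Let $\mathcal M_0$ be the set of all reward laws satisfying (ii). For $\gamma>0$ and a fixed $L\ge1$, let $\mathcal M_\gamma\subset\mathcal M_0$ contain the laws for which every component of $\bbeta$ has H\"older norm at most $L$. This means that $L$ bounds the derivatives of orders $0,\dots,\lceil\gamma\rceil-1$, and that the highest of these are H\"older continuous with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $L$. For a new tariff $\bar\pi$, we study the minimax risk
\[
\mathcal R_n(\gamma,\bar\pi)=\inf_{\widehat V}\ \sup_{\mathcal M_\gamma}\ \E\big[(\widehat V-V(\bar\pi))^2\big]^{1/2}.
\]
The estimators $\widehat V$ may use the portfolio density $\phi$. Ours will need it only in case (a) below, and only for $\gamma>0$.

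A history is described by its number of \emph{spare tariffs} and its \emph{crossing order},
\[
r=d-q-1,\qquad s=\big(\text{largest size of a class at any point of }\cX\big)-1 .
\]
General position gives $s\le\min\{p,d-1\}$. If $r<0$, adding a multiple of $\prod_j(a-z_j(\bx))$ to $\varrho$ does not affect the observed prices' rewards, and the value is in general not identified. We therefore assume $r\ge0$ unless stated otherwise.

A \emph{double crossing} is a point with two different classes of size at least two. If there is one, let $b$ be the largest total size of two such classes at one point. We call the history \emph{exceptional} if $r=1$, $s\le2$ and there is a double crossing; then $b\in\{4,5,6\}$. Table~\ref{tab:rates} divides all possibilities into five cases and defines a rate $\varepsilon_n$ for each of them.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Case & Condition & $\varepsilon_n$ & $\bar J(t)$\\
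\midrule
(a) & $s>2r$, $(r,\gamma)\ne(0,0)$ & $n^{-(\gamma+s)/(2\gamma+3s-2r)}$ & $t^{-(s-2r)/(\gamma+2s-2r)}$\\
(b) & $s\ge1$, $r=\gamma=0$ & $n^{-1/3}(\log n)^{2(s-1)/3}$ & $t^{-1/2}\log^{s-1}(1/t)$\\
(c) & $s=2r>0$, not exceptional & $n^{-1/2}(\log n)^{1/2}$ & $\log(1/t)$\\
(d) & exceptional & $n^{-1/2}(\log n)^{(b-3)/2}$ & $\log^{b-3}(1/t)$\\
(e) & $s<2r$ or $s=0$, not exceptional & $n^{-1/2}$ & $1$\\
\bottomrule
\end{tabular}
\caption{The rates $\varepsilon_n$, and the variance factors $\bar J(t)$ used in Section~\ref{sec:kernel}.}
\label{tab:rates}
\end{table}

In cases (a)--(c), a \emph{worst point} is a point with a class of size $s+1$. In case (d) it is a double crossing that attains $b$, and in case (e) it is any point. We say that $\bar\pi$ is \emph{new at} $\bx_0$ if it is continuous at $\bx_0$ and $\bar\pi(\bx_0)\ne z_j(\bx_0)$ for all $j$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p,q,\gamma,L$, the past tariffs and the bounds on $\phi$. In lower bounds they may also depend on $\bar\pi$ and on the chosen neighborhood of a worst point. We write $u\vee v=\max\{u,v\}$ and $\log_+=0\vee\log$.

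\section{Estimation of value}\label{sec:value}

Let $D(\bx)\in\R^{d\times(q+1)}$ be the design matrix with rows $\bff(z_j(\bx))^\top$. By (iii), the prices $z_j(\bX)$ are almost surely distinct, so $D(\bX)$ has full column rank. Set
\[
\K(\bx)=D(\bx)\big(D(\bx)^\top D(\bx)\big)^{-1}.
\]
For a bounded function $\bpsi:\cX\to\R^{q+1}$, and with the unit vectors $\be_j\in\R^d$, define
\begin{equation}\label{eq:est}
\widehat V(\bpsi)=\frac1n\sum_{j=1}^d\sum_{i=1}^nR_{ij}\,\big\langle\be_j,\K(\bX_{ij})\bpsi(\bX_{ij})\big\rangle .
\end{equation}
The choice $\bpsi=\bff\circ\bar\pi$ gives the \emph{pooled kernelized IPS estimator}. It is the naive estimator of \citet{GSW}, computed as if each of the $nd$ policyholders had been assigned a past tariff uniformly at random. This way of pooling is the one used for IPS by \citet{Agarwal}.

The size of the kernel depends on how well the past prices are separated. For $0\le h\le1$, let
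\begin{equation}\label{eq:sigma}
\sigma_h(\bx)=\min_{|S|=q}\ \max_{j\notin S}\ \prod_{i\in S}\big(|z_j-z_i|\vee h\big),\qquad \sigma=\sigma_0,
\end{equation}
where $S$ runs over subsets of $\{1,\dots,d\}$. The first part of the next proof is the classical bound on an inverse Vandermonde matrix \citep{Gautschi}, applied to Fekete points.

\begin{proposition}[Moments]\label{prop:moments}
If $\sigma(\bx)>0$, then $\|\K(\bx)\|\lesssim1/\sigma(\bx)$. If $\|\bpsi(\bX)\|/\sigma(\bX)$ is square integrable, then
\[
\E[\widehat V(\bpsi)]=\E[\bbeta(\bX)^\top\bpsi(\bX)],\qquad
\Var\big(\widehat V(\bpsi)\big)\lesssim\frac1n\,\E\left[\frac{\|\bpsi(\bX)\|^2}{\sigma(\bX)^2}\right].
\]
\end{proposition}

\begin{proof}
We have $\sigma(\bx)>0$ exactly when there are at least $q+1$ distinct prices. Choose a set $T$ of $q+1$ indices that maximizes the product of all pairwise distances between its prices. Exchanging $j\in T$ for another index cannot increase this product. Taking $S=T\setminus\{j\}$ in \eqref{eq:sigma} therefore gives
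\[
\prod_{i\in T\setminus\{j\}}|z_j-z_i|\ge\sigma(\bx).
\]
Hence the Lagrange polynomials $\prod_{i\in T\setminus\{j\}}(a-z_i)/(z_j-z_i)$ have coefficients of modulus at most $2^q/\sigma(\bx)$. These coefficients form the inverse of the submatrix of $D$ with rows in $T$. So the smallest singular value of $D$ is $\gtrsim\sigma(\bx)$, and $\|\K\|$ is its reciprocal.

The mean of \eqref{eq:est} is $\E[\bbeta^\top D^\top\K\bpsi]$, and $D^\top\K$ is the identity. By independence and $0\le R\le1$, the variance is at most $n^{-1}\E\|\K\bpsi\|^2$.
\end{proof}

\begin{example}
Let $q=2$, and suppose that three tariffs quote $0.49$, $0.50$ and $0.51$ to some policyholder. The kernel weights for the new price $0.60$ are $45$, $-99$ and $55$. In general, when all past prices lie within a distance $h$, the squared weights for a new price are at least of order $h^{-2q}$. Near a point where all $d$ tariffs meet, this happens with probability of order $h^{d-1}$. This suggests the condition $d-1>2q$. The next section shows that no other pattern of crossings requires more tariffs, and that no other estimator requires fewer.
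\end{example}

\section{Kernelized controls near crossings}\label{sec:kernel}

The function $\sigma_h(\bx)$ is continuous and non-decreasing in $h$. From \eqref{eq:sigma} and the Lipschitz continuity of the tariffs, we have
\begin{equation}\label{eq:basic}
h^q\le\sigma_h\le1,\qquad \sigma_{h}\le2^q\sigma_{h/2},\qquad
\sigma_h(\bx)\asymp\sigma_h(\bx')\quad\text{if }\|\bx-\bx'\|_\infty\le h .
\end{equation}
For a tuning parameter $0<t<1$ and $U\subset\cX$, define
\begin{equation}\label{eq:Lambda}
\Lambda_t(\bx)=\inf_{0<h\le1}\big(\sigma_h(\bx)^2\vee th^{-\gamma}\big),\qquad
J_U(t)=\E\left[\frac{\one_U(\bX)}{\Lambda_t(\bX)}\right],\qquad J=J_{\cX}.
\end{equation}
Then $t\le\Lambda_t\le1$, and $\Lambda_t=\sigma^2\vee t$ for $\gamma=0$. We first compute the order of $J(t)$. We then construct an estimator with bias $\lesssim tJ(t)$ and variance $\lesssim J(t)/n$, and finally show that it cannot be improved.

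\subsection{Separation of past prices}

The \emph{gaps} of a set of $c+1$ indices are the $c$ differences between consecutive prices after sorting.

\begin{lemma}[Gaps]\label{lem:gaps}
Let $B$ be a set of indices with gaps $g_1\ge\dots\ge g_c$, and let $S'\subset B$ have $m\le c$ elements. For every $h\ge0$ there is $j\in B\setminus S'$ with
\[
\prod_{i\in S'}\big(|z_j-z_i|\vee h\big)\ge\prod_{l=1}^m(g_l\vee h).
\]
\end{lemma}

\begin{proof}
We prove this for any $m$ marked gaps in place of the largest ones, by induction on $m$. The case $m=0$ is trivial. For $m\ge1$, cut the sorted list at the largest marked gap $g$. Together, the two sides contain $m-1$ marked gaps and $m$ elements of $S'$. So on one side, the number $m'$ of elements of $S'$ is at most the number of marked gaps. Apply the induction hypothesis to this side and $m'$ of its marked gaps, which gives an index $j$. The other $m-m'$ elements of $S'$ have prices at distance at least $g$ from $z_j$, and $g$ is at least as large as each of the $m-m'$ unused marked gaps.
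\end{proof}

\begin{lemma}[Volumes]\label{lem:vol}
Let $1\le m\le c<d$, $0\le h\le1$ and $0<v\le1$. Let $W_{c,m}(v,h)$ be the volume of the set of points in $[0,1]^c$ whose $m$ largest coordinates $g_1\ge\dots\ge g_m$ satisfy $\prod_l(g_l\vee h)\le v$. This volume is zero if $v<h^m$. Otherwise,
\[
W_{c,m}(v,h)\lesssim
\begin{cases}
v^{c/m}, & m<c,\\
v\,\big(1+\min\{\log(1/v),\log(v/h^c)\}\big)^{c-1}, & m=c,
\end{cases}
\]
where $v/0=\infty$.
\end{lemma}

\begin{proof}
The first claim is clear. Define integers $0\le u_1\le\dots\le u_m$ by $2^{-u_l-1}<g_l\vee h\le2^{-u_l}$. Their sum $M$ exceeds $\log_2(1/v)-m$. The points with a given vector $(u_l)$ have volume $\lesssim2^{-M-(c-m)u_m}$.

Let $m<c$, and write $u_m=\lceil M/m\rceil+i$ with $i\ge0$. Since $\sum_l(u_m-u_l)\le m(i+1)$, there are $\lesssim(1+i)^m$ vectors for given $M$ and $i$. Each contributes $\lesssim2^{-Mc/m-i}$. Summing over $i$ and $M$ gives the bound.

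Let $m=c$. There are at most $(1+M)^{c-1}$ vectors with sum $M$. For $h>0$, counting the non-negative integers $\lfloor\log_2(1/h)\rfloor-u_l$ instead shows that there are at most $(1+c\log_2(1/h)-M)^{c-1}$. Multiply either count by $2^{-M}$ and sum over the possible $M$.
\end{proof}

From now on, $k=s-r$.

\begin{proposition}[Tail bound]\label{prop:tail}
There is $c_0>0$ such that $\PP(\sigma_h(\bX)\le v)\lesssim T_1+T_2$ for $0\le h\le1$ and $0<v\le1$. Here $T_1=0$ if $k\le0$, and otherwise
\[
T_1=\one_{\{v\ge c_0h^k\}}\times
\begin{cases}
v^{s/k}, & r\ge1,\\
v\,\big(1+\min\{\log(1/v),\log_+(v/h^s)\}\big)^{s-1}, & r=0 .
\end{cases}
\]
Moreover, $T_2=v^2(1+\log(1/v))^{b-4}$ if $r=1$ and there is a double crossing, and $T_2=v^{2+1/(2d)}$ otherwise.
\end{proposition}

\begin{proof}
Cover $\cX$ by finitely many balls with centers in $\cX$. We take them so small that (D) holds on each, and that prices from different classes of the center differ by at least some $\delta\in(0,1)$ on the ball. Fix one ball and the classes of its center. For each ordering of the prices within the classes, the vector of all their gaps is an invertible linear function of $\by$. So it has a bounded density on this ball.

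We may assume $v'=v/\delta^q<1$, because otherwise $T_2\gtrsim1$. Suppose that $\sigma_h(\bx)\le v$, and let $S$ attain the minimum in \eqref{eq:sigma}. Call a class $B$ \emph{active} if $\nu_B=|B\setminus S|\ge1$. These numbers add up to $d-q=r+1$. For $j\in B\setminus S$, the factors in \eqref{eq:sigma} with $i\notin B$ are at least $\delta$. By Lemma~\ref{lem:gaps} with $S'=S\cap B$, the $|B|-\nu_B$ largest gaps of every active class satisfy $\prod_l(g_l\vee h)\le v'$. This product is not empty, since $v'<1$, and so $|B|\ge\nu_B+1$. As there are finitely many sets $S$, it suffices to bound
\begin{equation}\label{eq:prodW}
\prod_{B\text{ active}}W_{|B|-1,\,|B|-\nu_B}(v',h).
\end{equation}

Suppose that one class is active. Then \eqref{eq:prodW} is $W_{c,c-r}(v',h)$ with $r<c\le s$. It vanishes unless $v'\ge h^{c-r}\ge h^k$. Since $c/(c-r)\ge s/k$, Lemma~\ref{lem:vol} bounds it by a multiple of $T_1$, with $c_0=\delta^q$.

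Suppose that several classes are active, so that $r\ge1$. A class with $\nu_B=1$ contributes a factor $\lesssim v(1+\log(1/v))^{|B|-2}$. A class with $\nu_B\ge2$ contributes a factor $\lesssim v^{1+1/d}$. If $r=1$, there are exactly two active classes, both with $\nu_B=1$, and the center is a double crossing. If $r\ge2$, there are at least three active classes, or one of them has $\nu_B\ge2$. In each situation, \eqref{eq:prodW} is $\lesssim T_2$.
\end{proof}

\begin{proposition}[Variance factor]\label{prop:J}
Let $\bar J$ be as in Table~\ref{tab:rates}, and let $0<t\le2/3$. Then $J(t)\lesssim\bar J(t)$. If $U\subset\cX$ is a ball centered at an interior worst point, then $J_U(t)\gtrsim\bar J(t)$.
\end{proposition}

\begin{proof}
Since $t\le\Lambda_t\le1$, it suffices to consider small $t$.

\emph{Upper bound.} For $\sqrt t<v\le1$, set $h(v)=(t/v^2)^{1/\gamma}$ if $\gamma>0$, and $h(v)=0$ if $\gamma=0$. As $\sigma_h$ is monotone in $h$, the inequality $\Lambda_t<v^2$ implies $\sigma_{h(v)}\le v$. Therefore,
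\[
J(t)\le1+2\int_{\sqrt t}^1\PP\big(\sigma_{h(v)}(\bX)\le v\big)\,v^{-3}\,dv .
\]
We insert Proposition~\ref{prop:tail}. The term $T_2$ contributes $\lesssim\log^{b-3}(1/t)$ if $r=1$ and there is a double crossing, and $\lesssim1$ otherwise.

For $k\ge1$, the term $T_1$ contributes only for $v\gtrsim v_*:=t^{k/(\gamma+2k)}$. If $r\ge1$, we integrate $v^{s/k-3}$ over this range. The result is $\lesssim1$ for $s<2r$ and $\lesssim\log(1/t)$ for $s=2r$. For $s>2r$, it is
\[
\lesssim v_*^{s/k-2}=t^{-(s-2r)/(\gamma+2s-2r)}.
\]
If $r=0$ and $\gamma>0$, then $k=s$ and $v/h(v)^s=(v/v_*)^{1+2s/\gamma}$. We thus integrate $v^{-2}(1+\log_+(v/v_*))^{s-1}$ and obtain $\lesssim1/v_*$, which is the bound just displayed. If $r=\gamma=0$, we obtain $\lesssim t^{-1/2}\log^{s-1}(1/t)$. Adding the contributions gives $\bar J(t)$ in all five cases.

\emph{Lower bound.} In case (e), $J_U(t)\ge\PP(\bX\in U)$. In the other cases we use (D) at the worst point, on a cube $[0,\delta]^{\dim\by}$ with small $\delta\le1/2$. Let $\by_B$ denote the components of $\by$ that belong to a class $B$.

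In cases (a) and (c), let $|B|=s+1$, and let the complement of $S$ consist of $r+1$ elements of $B$. This gives $\sigma_h\le(2\|\by_B\|_\infty\vee h)^k$. For $h=t^{1/(\gamma+2k)}$ we have $th^{-\gamma}=h^{2k}$, and so
\[
J_U(t)\gtrsim\int_{[0,\delta]^s}\big(2\|\by_B\|_\infty\vee h\big)^{-2k}\,d\by_B .
\]
The integral is $\gtrsim h^{s-2k}=\bar J(t)$ in case (a). It is $\gtrsim\log(1/h)$ in case (c), where $2k=s$.

For the remaining cases, let $Y_B$ be the product of the components of $\by_B$. A product of $c$ independent uniform variables on $[0,1]$ has the density $\log^{c-1}(1/v)/(c-1)!$. So for small $v$, the set
\[
E_B(v)=\big\{\by_B\in[0,\delta]^{|B|-1}:v/2<Y_B\le v\big\}
\]
has volume $\asymp v\log^{|B|-2}(1/v)$. In case (b), let $|B|=s+1$ and let $S$ omit only the representative of $B$. Then $\sigma\le Y_B$, so $\Lambda_t=t$ on $E_B(\sqrt t)$, and the claim follows.

In case (d), take two classes $B,B'$ of size at least two with $|B|+|B'|=b$, and let $S$ omit their representatives. Put $h=t^{1/(\gamma+2)}$ and let $v\ge2h$. On $E_B(v)\times E_{B'}(v)$, all components exceed $v/2\ge h$. Hence $\sigma_h\le v$ and $\Lambda_t\le v^2$ there. This set contributes $\gtrsim\log^{b-4}(1/v)$ to $J_U(t)$. The sets for different dyadic $v$ are disjoint, and summing over the small dyadic $v\ge2h$ gives $\log^{b-3}(1/t)$.
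\end{proof}

\subsection{Kernel construction}

Without smoothness, we drop the policyholders whose past prices are poorly separated. The \emph{trimmed kernelized IPS estimator} is
\begin{equation}\label{eq:trim}
\widehat V_t(\bar\pi)=\widehat V(\bpsi)\qquad\text{with}\qquad
\bpsi(\bx)=\one_{\{\sigma(\bx)^2>t\}}\,\bff(\bar\pi(\bx)).
\end{equation}
With smoothness, we let nearby policyholders stand in for those who are dropped. \citet{CJR} extrapolate in a similar spirit along the determinant. Here we extrapolate in the feature space, over a distance adapted to the local pattern of crossings.

\begin{proposition}[Bias and variance]\label{prop:upper}
For every $\gamma\ge0$, every $0<t<1$ and every tariff $\bar\pi$, there is a function $\bpsi$ such that, uniformly over $\mathcal M_\gamma$,
\[
\big|\E[\widehat V(\bpsi)]-V(\bar\pi)\big|\lesssim tJ(t),\qquad
\Var\big(\widehat V(\bpsi)\big)\lesssim J(t)/n .
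\]
For $\gamma=0$, one can take \eqref{eq:trim}.
\end{proposition}

\begin{proof}
For $\gamma=0$, the bias of \eqref{eq:trim} is at most $\PP(\sigma^2\le t)\le tJ(t)$, and the variance bound follows from Proposition~\ref{prop:moments}. Let $\gamma>0$.

\emph{Step 1: a partition.} For a dyadic cube $Q\subset\cX$, let $h_Q$ be its side, $|Q|$ its volume, and $\sigma_Q$ the value of $\sigma_{h_Q}$ at its center. Starting from $\cX$, split a cube into its $2^p$ children as long as $h_Q^\gamma\sigma_Q^2>t$. The cube $\cX$ itself is split, and the process ends with a finite partition $\mathcal Q_t$. We claim that
\begin{equation}\label{eq:cubes}
h_Q^\gamma\sigma_Q^2\asymp t,\qquad \Lambda_t\asymp\sigma_Q^2\ \text{ on }Q,\qquad Q\in\mathcal Q_t .
\end{equation}
The first relation follows from \eqref{eq:basic}, because the parent of $Q$ was split and $Q$ was not. Taking $h=h_Q$ in \eqref{eq:Lambda} then gives $\Lambda_t\lesssim\sigma_Q^2$. Conversely, $\sigma_h^2\gtrsim\sigma_Q^2$ on $Q$ for $h\ge h_Q$, and $th^{-\gamma}\ge\sigma_Q^2$ for $h\le h_Q$. This proves \eqref{eq:cubes}. In particular, $\sum_Q|Q|/\sigma_Q^2\asymp J(t)$.

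\emph{Step 2: half of each cube has separated prices.} For $0<\eta\le1$, let
\[
G_Q=\{\bx\in Q:|z_i(\bx)-z_j(\bx)|\ge\eta h_Q\text{ for all }i\ne j\}.
\]
By (iii), a difference $g=z_i-z_j$ and its gradient never vanish together. Compactness gives $c_1>0$ and a dyadic $h_0\le1$ with the following property. On each cube in $\cX$ of side $h\le h_0$, either $|g|\ge c_1$ throughout, or one partial derivative of $g$ has modulus at least $c_1$ throughout. By Fubini's theorem, for $\zeta\le c_1$ the set $\{|g|<\zeta\}$ fills at most a fraction $2\zeta/(c_1h)$ of such a cube.

Divide $Q$ into cubes of side $\min\{h_Q,h_0\}\ge h_0h_Q$. For $\eta\le c_1$, the set $\{|g|<\eta h_Q\}$ then fills at most a fraction $2\eta/(c_1h_0)$ of $Q$. We can therefore fix $\eta$ so that $|G_Q|\ge|Q|/2$ for all $Q$. On $G_Q$, we have $\sigma\ge\eta^q\sigma_{h_Q}\gtrsim\sigma_Q$.

\emph{Step 3: matching moments.} Let $\mathcal P$ be the space of polynomials in $\bx$ of degree less than $\gamma$. For $P\in\mathcal P$,
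\begin{equation}\label{eq:remez}
\sup_Q P^2\lesssim|Q|^{-1}\int_{G_Q}P^2\phi\,d\bx .
\end{equation}
To see this, rescale $Q$ to the unit cube and normalize $\sup_Q|P|=1$. There is $\zeta>0$ such that $\{|P|<\zeta\}$ has volume at most $1/4$ for all such $P$. Otherwise, by compactness, a nonzero polynomial would vanish on a set of positive volume. Since $G_Q$ fills half of the cube, \eqref{eq:remez} follows.

By \eqref{eq:remez}, for $l=0,\dots,q$ there is a unique $\psi_{Q,l}\in\mathcal P$ with
\begin{equation}\label{eq:match}
\int_{G_Q}\psi_{Q,l}\,P\,\phi\,d\bx=\int_Q\bar\pi^{\,l}\,P\,\phi\,d\bx\qquad\text{for all }P\in\mathcal P .
\end{equation}
Taking $P=\psi_{Q,l}$ and using \eqref{eq:remez} gives $\sup_Q|\psi_{Q,l}|\lesssim1$. Define $\bpsi=(\psi_{Q,l})_{l=0}^q$ on $G_Q$, and $\bpsi=0$ on $Q\setminus G_Q$.

By Proposition~\ref{prop:moments} and Step 2, the variance is $\lesssim n^{-1}\sum_Q|Q|/\sigma_Q^2\asymp J(t)/n$. The bias is $\sum_Q\int_Q\bbeta^\top(\bpsi-\bff\circ\bar\pi)\,\phi\,d\bx$. By \eqref{eq:match}, we may subtract from $\bbeta$ its Taylor polynomial on each cube. So the modulus of the bias is
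\[
\lesssim\sum_Qh_Q^\gamma|Q|\le t\sum_Q|Q|/\sigma_Q^2\asymp tJ(t).\qedhere
\]
\end{proof}

\subsection{Statistical properties}

The lower bound uses Le Cam's two-point method. We perturb the reward by polynomials that nearly vanish at all past prices, but not at the new one.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\bar\pi$ be new at an interior point $\bx_0$. There is a ball $U$ centered at $\bx_0$ such that, for all small $t$ and all $n$ with $nt^2J(t)\lesssim1$,
\[
\mathcal R_n(\gamma,\bar\pi)\gtrsim tJ_U(t).
\]
\end{proposition}

\begin{proof}
For $|S|=q$, let $w_S(\bx,a)=\pm\prod_{i\in S}(a-z_i(\bx))$. We can choose the signs and a ball $U'\subset\cX$ around $\bx_0$ such that $w_S(\bx,\bar\pi(\bx))\gtrsim1$ on $U'$ for all $S$. Let $U$ be the concentric ball with half the radius.

For $\gamma=0$, let $S(\bx)$ be the first minimizer in the definition of $\sigma(\bx)$, and set
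\begin{equation}\label{eq:Delta0}
\Delta(\bx,a)=\one_U(\bx)\,\frac{t}{\Lambda_t(\bx)}\,w_{S(\bx)}(\bx,a).
\end{equation}
Here $|\Delta|\le1$, and $w_{S(\bx)}(\bx,z_j)^2\le\sigma(\bx)^2\le\Lambda_t(\bx)$ for all $j$.

For $\gamma>0$, we use the partition $\mathcal Q_t$. Its cubes satisfy $h_Q^{\gamma+2q}\le t$ by \eqref{eq:basic}, so for small $t$ those that meet $U$ lie in $U'$. Fix a nonzero smooth function with values in $[0,1]$ and support inside $(0,1)^p$, and let $\chi_Q$ be its rescaling to $Q$. Let $S_Q$ attain the minimum that defines $\sigma_Q$, and set
\[
\Delta(\bx,a)=\sum_{Q\cap U\ne\emptyset}\frac{t}{\sigma_Q^2}\,\chi_Q(\bx)\,w_{S_Q}(\bx,a).
\]
By \eqref{eq:cubes}, $t/\sigma_Q^2\asymp h_Q^\gamma$. So the coefficients of each summand, viewed as a polynomial in $a$, have H\"older norm $\lesssim1$. The same holds for the sum, because the supports are disjoint and any two points involve at most two summands. By Lipschitz continuity of the tariffs, $|w_{S_Q}(\bx,z_j(\bx))|\lesssim\sigma_Q$ on $Q$ for all $j$.

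In both cases, using \eqref{eq:cubes} for $\gamma>0$, we obtain
\[
\E[\Delta(\bX,\bar\pi(\bX))]\gtrsim tJ_U(t),\qquad
\sum_{j=1}^d\E[\Delta(\bX,z_j(\bX))^2]\lesssim t^2J(t).
\]
Consider Bernoulli rewards with the means $1/2$ and $1/2+\kappa\Delta$. For a small constant $\kappa>0$, both means lie in $[1/4,3/4]$ and both laws belong to $\mathcal M_\gamma$. The Kullback--Leibler divergence between the two samples is $\lesssim\kappa^2nt^2J(t)\lesssim\kappa^2$. For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two laws, any estimator thus errs by at least half the difference of the values with probability at least $1/4$. This difference is $\gtrsim tJ_U(t)$.
\end{proof}

For real $n\ge3$, put $t_n=1/(n\varepsilon_n)$. Then $t_n\le n^{-1/2}<2/3$, and substituting into Table~\ref{tab:rates} gives
\begin{equation}\label{eq:balance}
\bar J(t_n)\asymp n\varepsilon_n^2,\qquad t_n\bar J(t_n)\asymp\varepsilon_n,\qquad nt_n^2\bar J(t_n)\asymp1 .
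\end{equation}
We can now state the main result.

\begin{theo}[Minimax rates]\label{thm:main}
Let Model Assumptions~\ref{ass} hold with $d\ge q+1$, let $\gamma\ge0$, and let $\varepsilon_n$ be given by Table~\ref{tab:rates}. Then $\mathcal R_n(\gamma,\bar\pi)\lesssim\varepsilon_n$ for all tariffs $\bar\pi$ and all $n\ge3$. If $\bar\pi$ is new at an interior worst point, then
\[
\mathcal R_n(\gamma,\bar\pi)\asymp\varepsilon_n\qquad\text{as }n\to\infty .
\]
Except in case (a) with $\gamma>0$, the rate is attained by the trimmed estimator $\widehat V_{t_n}(\bar\pi)$, which does not use $\phi$.
\end{theo}

\begin{proof}
Take $t=t_n$ in Propositions~\ref{prop:upper} and~\ref{prop:lower}, and apply Proposition~\ref{prop:J} and \eqref{eq:balance}. For the last claim, note that $\mathcal M_\gamma\subset\mathcal M_0$ and that the rates in cases (c)--(e) do not depend on $\gamma$.
\end{proof}

\begin{cor}[Number of tariffs]\label{cor:threshold}
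Let $d^*=q+2+\min\{q,\lfloor p/2\rfloor\}$.
\begin{enumerate}
\item[(1)] If $d\ge d^*$, then for every history satisfying Model Assumptions~\ref{ass} and every $\bar\pi$, the pooled kernelized IPS estimator is unbiased and has variance $\lesssim1/n$.
\item[(2)] If $d<d^*$, there are affine tariffs in general position and a constant tariff $\bar\pi$ such that $\sqrt n\,\mathcal R_n(\gamma,\bar\pi)\to\infty$ for every $\gamma\ge0$.
\end{enumerate}
\end{cor}

\begin{proof}
The condition $d\ge d^*$ is equivalent to $2r>\min\{p,d-1\}$, which implies $s<2r$. If it holds with $r=1$, then $p=1$, and general position excludes double crossings. So we are in case (e). Letting $t\to0$ in Proposition~\ref{prop:J} with $\gamma=0$ gives $\E[\sigma(\bX)^{-2}]<\infty$. Claim (1) now follows from Proposition~\ref{prop:moments}.

For (2), let $s=\min\{p,d-1\}$. Take $\tp_1=1/2$ and $\tp_{1+j}(\bx)=1/4+x_j/2$ for $1\le j\le s$. Let the remaining tariffs be distinct constants in $(0,1/4)$, and let $\bar\pi=1$. This history is in general position, and $s+1$ tariffs meet at the center of $\cX$. If $r<0$, the Bernoulli laws with means $1/2$ and $1/2+\kappa\prod_j(a-z_j)$, for small $\kappa>0$, generate the same data and have different values. If $r\ge0$, then $s\ge\max\{2r,1\}$. The history is not exceptional, since for $s\le2$ at most three tariffs take part in crossings. So one of the cases (a)--(c) applies.
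\end{proof}

\section{Computation of optimal policy}\label{sec:opt}

We now select a tariff from a class $\Pi$ by maximizing the trimmed estimator. We work with $\gamma=0$, and we take $\Pi$ countable to avoid questions of measurability. The \emph{regret} of a selected tariff $\widehat\pi$ is
\[
\sup_{\pi\in\Pi}V(\pi)-\E[V(\widehat\pi)].
\]
The \emph{pseudo-dimension} of $\Pi$ is the Vapnik--Chervonenkis dimension of the subgraphs of its elements. It is finite for linear tariffs and for ReLU networks of a fixed architecture. The argument below follows the usual pattern for empirical welfare maximization, see \citet{KT}, with Proposition~\ref{prop:J} in place of an overlap condition.

We use two results from \citet[Theorems 2.6.7 and 2.14.1]{VW}, in which $C$ is a universal constant. First, a class of $[0,1]$-valued functions with pseudo-dimension at most $N\ge1$ can be covered by $(C/u)^{CN}$ balls of radius $u\in(0,1)$ in $L^2(\mu)$, for every probability measure $\mu$. Second, suppose that a countable class with envelope $F$ can be covered by this many balls of radius $u\|F\|_{L^2(\mu)}$, for all $u$ and $\mu$. Then the expected supremum of its centered averages over $n$ i.i.d.\ observations is at most a universal multiple of $(N\,\E[F^2]/n)^{1/2}$.

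\begin{theo}[Regret]\label{thm:regret}
Let Model Assumptions~\ref{ass} hold with $d\ge q+1$. Let $\gamma=0$, $1\le N\le n/3$ and $t=t_{n/N}$.
\begin{enumerate}
\item[(1)] Suppose that $\Pi$ has pseudo-dimension at most $N$ and that $\widehat\pi$ maximizes $\widehat V_t$ over $\Pi$ up to an error $1/n$. Then its regret is $\lesssim\varepsilon_{n/N}$, uniformly over $\mathcal M_0$.
\item[(2)] Suppose that there is an interior worst point. Then there is a class $\Pi$ of pseudo-dimension at most $N$ for which every method has worst-case regret $\gtrsim\varepsilon_{n/N}$, even if it may select tariffs outside $\Pi$.
\end{enumerate}
The constants do not depend on $n$, $N$ or $\Pi$.
\end{theo}

\begin{proof}
(1) Fix $j$, and let $g_\pi$ denote a summand of $\widehat V_t(\pi)$ under the tariff $\tp_j$. By Proposition~\ref{prop:moments}, a constant multiple $F$ of $\Lambda_t^{-1/2}$ satisfies
\[
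|g_\pi|\le F,\qquad |g_\pi-g_{\pi'}|\le F\,|\pi-\pi'|.
\]
Apply the first quoted result to the probability measure proportional to $F^2d\mu$, and then the second to the class $\{g_\pi\}$. Summing over $j$ and adding the bias gives
\[
\E\sup_{\pi\in\Pi}\big|\widehat V_t(\pi)-V(\pi)\big|\lesssim\sqrt{NJ(t)/n}+tJ(t)\lesssim\varepsilon_{n/N},
\]
by Proposition~\ref{prop:J} and \eqref{eq:balance}. The regret is at most twice the left-hand side plus $1/n$.

(2) Let $\bx_0$ be the worst point. The finitely many polynomials $w_S(\bx_0,\cdot)$ from the proof of Proposition~\ref{prop:lower} are not constant. So we can choose their signs, two prices $a_+$ and $a_-$, a ball $U$ around $\bx_0$ and $\delta>0$ such that $w_S(\bx,a_+)-w_S(\bx,a_-)\ge\delta$ on $U$ for all $S$. Split $U$ into sets $U_1,\dots,U_N$ with $J_{U_l}(t)=J_U(t)/N$. Let $\Pi$ consist of the $2^N$ tariffs that equal one of $a_+,a_-$ on each $U_l$ and equal $a_-$ outside $U$. Its pseudo-dimension is at most $N$.

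Define $\Delta$ by \eqref{eq:Delta0}. Draw $\omega$ uniformly from $\{-1,1\}^N$, and let the rewards be Bernoulli with mean $1/2+\kappa\sum_l\omega_l\one_{U_l}\Delta$, where $\kappa\le1/4$. The value of any tariff $\pi$ is
\[
\frac12+\kappa\sum_{l=1}^N\omega_lH_l(\pi),\qquad H_l(\pi)=\E\big[\one_{U_l}(\bX)\Delta(\bX,\pi(\bX))\big].
\]
With $H=tJ_U(t)/N$, we have $|H_l(\pi)|\le H$ and $H_l(a_+)-H_l(a_-)\ge\delta H$. On average over $\omega$, the best value in $\Pi$ is therefore at least $1/2+\kappa NH\delta/2$.

The laws of two samples that differ only in $\omega_l$ have a Kullback--Leibler divergence $\lesssim\kappa^2nt^2J_U(t)/N\lesssim\kappa^2$. By Pinsker's inequality, $\E[\omega_lH_l(\widehat\pi)]\le C'\kappa H$ for a constant $C'$ and every method $\widehat\pi$. The average regret is thus at least $\kappa NH(\delta/2-C'\kappa)$. For a small constant $\kappa$, this is $\gtrsim tJ_U(t)\gtrsim\varepsilon_{n/N}$.
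\end{proof}

\section{Application to insurance pricing}\label{sec:app}

\subsection{Refits and flat rate changes}

\paragraph{Refits at a constant average price.}
Crossings of the highest order arise from a simple constraint. Suppose that the insurer repeatedly refits a linear tariff while keeping the average price $a_0$ fixed, so that
\[
\tp_j(\bx)=a_0+\boldsymbol\alpha_j^\top(\bx-\E[\bX]),\qquad 1\le j\le d .
\]
Assume that the vectors $\boldsymbol\alpha_j$ are affinely independent, as is typical for $p\ge d-1$. The history is then in general position. All tariffs meet at the average policyholder $\E[\bX]$, which is an interior point, and so $s=d-1$.

Let $\bar\pi$ be continuous and charge this policyholder a price other than $a_0$. By Theorem~\ref{thm:main}, its value can be estimated at the rate $n^{-1/2}$ exactly when $d\ge2q+2$. For $\gamma=0$ and $q+2\le d\le2q$, the rate is $n^{-(d-1)/(d-1+2q)}$. Table~\ref{tab:quad} lists the rates for the quadratic basis used by \citet{GSW}.

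\begin{table}[htbp]
\centering
\begin{tabular}{cll}
\toprule
Tariffs $d$ & $\gamma=0$ & $\gamma>0$\\
\midrule
$3$ & $n^{-1/3}(\log n)^{2/3}$ & $n^{-(\gamma+2)/(2\gamma+6)}$\\
$4$ & $n^{-3/7}$ & $n^{-(\gamma+3)/(2\gamma+7)}$\\
$5$ & $(\log n/n)^{1/2}$ & $(\log n/n)^{1/2}$\\
$\ge6$ & $n^{-1/2}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates for quadratic rewards after refits at a constant average price.}
\label{tab:quad}
\end{table}

\paragraph{Flat rate changes.}
A flat rate change adds one constant to all prices, so it never crosses the tariff it starts from. Consider a history in general position that consists of a base tariff, $m_1\ge1$ refits, and $m_2$ distinct flat changes of the base tariff. Then $s\le m_1$ and $r=m_1+m_2-q$. The condition
\[
m_1+2m_2>2q
\]
gives $s\le m_1<2r$. It also excludes the exceptional case, since a double crossing needs two refits. Hence it guarantees the rate $n^{-1/2}$. If all refits meet the base tariff at an interior point where $\bar\pi$ is new, then $s=m_1$, and the lower bound at this point shows that the condition is also necessary. In this sense, one flat rate change is worth two refits.

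\subsection{Comparison with determinant trimming}

For $d=q+1$, the matrix $D$ is square. Trimming as in \citet{GP} then corresponds to $\bpsi=\one_{\{|\det D|>v\}}\,\bff\circ\bar\pi$. Their assumption that the determinant has a bounded density fails when three tariffs meet. The next result shows that no choice of the threshold repairs this.

\begin{proposition}[Determinant trimming]
Let $r=\gamma=0$ and $s\ge2$, and let $\bar\pi$ be new at an interior worst point. For every sequence of thresholds $v=v_n>0$, the worst-case root mean square error of determinant trimming is $\gtrsim n^{-2/(s+5)}$.
\end{proposition}

\begin{proof}
Let the rewards be Bernoulli with mean $1/2$ on the retained set. On the trimmed set, let them be identically $0$ or identically $1$. For one of these choices, the bias is at least $\PP(|\det D|\le v)/2$ in modulus.

We have $|\det D|=\prod_{i<j}|z_i-z_j|$. Near the worst point, this is at most $(2\|\by_B\|_\infty)^{s(s+1)/2}$ for a class $B$ of size $s+1$. By (D), the bias is $\gtrsim\min\{v,1\}^{2/(s+1)}$, so we may assume that $v$ is small.

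Since $\by$ is part of a coordinate system, there are points arbitrarily close to the worst point where exactly one pair $i,j$ of tariffs meets. Near such a point, $|\det D|\asymp|z_i-z_j|$. The weight of tariff $j$ is its Lagrange polynomial evaluated at $\bar\pi$, which has modulus $\gtrsim1/|z_i-z_j|$ there. By (D), the variance is $\gtrsim1/(nv)$. Finally, $v^{4/(s+1)}+1/(nv)\gtrsim n^{-4/(s+5)}$.
\end{proof}

For three tariffs and a quadratic reward, determinant trimming thus achieves at best $n^{-2/7}$, and its exponent tends to zero as $s$ grows. Trimming on $\sigma$ achieves $n^{-1/3}$, up to a logarithmic factor, for every $s$.

\subsection{Other reward models}\label{sec:ext}

\paragraph{Other basis functions.}
Theorem~\ref{thm:main} holds for every smooth basis $\bff=(1,f_1,\dots,f_q)^\top$ whose nontrivial linear combinations have at most $q$ zeros in $[0,1]$, counted with multiplicity. Exponentials with distinct nonzero rates are an example. Indeed,
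\[
\Phi(a_0,\dots,a_q)=\frac{\det(\bff(a_0),\dots,\bff(a_q))}{\prod_{i<j}(a_j-a_i)}
\]
is a determinant of divided differences. It is smooth, and by the condition on zeros it does not vanish on $[0,1]^{q+1}$. The function $a\mapsto\Phi((z_i)_{i\in S},a)\prod_{i\in S}(a-z_i)$ is a combination of the basis functions, with coefficients that are smooth in the $z_i$. It replaces $\prod_{i\in S}(a-z_i)$ in Propositions~\ref{prop:moments} and~\ref{prop:lower}, and $f_l\circ\bar\pi$ replaces $\bar\pi^{\,l}$ in \eqref{eq:match}. Only the constants change.

\paragraph{Conversion models.}
Suppose that the reward is a conversion indicator times a known margin that lies between two positive constants, and that the conversion probability has degree $q$ in the price. We then apply \eqref{eq:est} to the indicators and multiply $\bff\circ\bar\pi$ by the margin under $\bar\pi$. The proofs of Propositions~\ref{prop:upper} and~\ref{prop:lower} are unchanged. Knowing that demand decreases with the price does not improve the rates, since the base mean $1/2$ in the proof of Proposition~\ref{prop:lower} can be replaced by $(2-a)/3$.

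\paragraph{Panel data.}
If the same $n$ units are observed under all tariffs, the variance bounds grow by at most a factor $d$. The lower bounds remain valid with conditionally independent rewards. Taking $p=d$ and $\tp_j(\bx)=x_j$ gives a correlated random coefficient panel with $d$ periods and a polynomial in one regressor, whose path has a density as in (i). The average response at a fixed level of the regressor can then be estimated at the rate $n^{-1/2}$ if and only if $d\ge2q+2$. For $q=1$, this agrees with the familiar condition for an inverse chi-square variable to have a finite mean, see \citet[Example 1]{PY}.

\section{Conclusion}

Under the regression assumption of \citet{GSW}, a history of deterministic tariffs can replace a price experiment. Identification takes one tariff per basis function, while the usual rate of convergence takes two in general. Below this threshold, the power of $n$ is set by the policyholders on whom the largest number of tariffs agree. Smoothness in the features improves that power but does not move the threshold.

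Our results assume that the portfolio and its response to prices are stable over the history. Allowing for trends, as the panel literature does, is a natural next step. We also leave open the rate in case (a) for $\gamma>0$ when the portfolio density is unknown, and the rates for tariffs that touch tangentially or agree on a whole segment of the portfolio.

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2017)]{Agarwal}
Agarwal, A., Basu, S., Schnabel, T., and Joachims, T. (2017). Effective evaluation using logged bandit feedback from multiple loggers. In \emph{Proceedings of KDD}.

\bibitem[Chamberlain(1992)]{Chamberlain}
Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60:567--596.

\bibitem[Chen et~al.(2026)]{CJR}
Chen, Y., Jin, H., and Ren, Y. (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

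\bibitem[Demirer et~al.(2019)]{Demirer}
Demirer, M., Syrgkanis, V., Lewis, G., and Chernozhukov, V. (2019). Semi-parametric efficient policy learning with continuous actions. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Donoho(1994)]{Donoho}
Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270.

\bibitem[Dorn(2025)]{Dorn}
Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

\bibitem[Gautschi(1962)]{Gautschi}
Gautschi, W. (1962). On inverses of Vandermonde and confluent Vandermonde matrices. \emph{Numerische Mathematik}, 4:117--123.

\bibitem[Graham and Powell(2012)]{GP}
Graham, B.~S. and Powell, J.~L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica}, 80:2105--2152.

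\bibitem[G\"unther et~al.(2026)]{GSW}
G\"unther, S., Semenovich, D., and W\"uthrich, M.~V. (2026). Insurance pricing optimization via off-policy evaluation. arXiv:2605.28327.

\bibitem[Huh and Seo(2026)]{Huh}
Huh, J.~S. and Seo, J. (2026). Variational approach to optimal IPS estimator for multi-logger off-policy evaluation. arXiv:2611.11712.

\bibitem[Kallus et~al.(2021)]{Kallus}
Kallus, N., Saito, Y., and Uehara, M. (2021). Optimal off-policy evaluation from multiple logging policies. In \emph{Proceedings of ICML}.

\bibitem[Khan and Tamer(2010)]{Khan}
Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78:2021--2042.

\bibitem[Kitagawa and Tetenov(2018)]{KT}
Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86:591--616.

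\bibitem[Mou et~al.(2023)]{Mou}
Mou, W., Ding, P., Wainwright, M.~J., and Bartlett, P.~L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

\bibitem[Narita et~al.(2023)]{Narita}
Narita, Y., Okumura, K., Shimizu, A., and Yata, K. (2023). Counterfactual learning with general data-generating policies. In \emph{Proceedings of AAAI}.

\bibitem[Pesaran and Yang(2026)]{PY}
Pesaran, M.~H. and Yang, L. (2026). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680, version of October 2026.

\bibitem[Sasaki and Ura(2021)]{SU}
Sasaki, Y. and Ura, T. (2021). Slow movers in panel data. arXiv:2110.12041.

\bibitem[Seifert and Gasser(1996)]{SG}
Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: Analysis and solutions. \emph{Journal of the American Statistical Association}, 91:267--275.

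\bibitem[Swaminathan et~al.(2017)]{Swaminathan}
Swaminathan, A., Krishnamurthy, A., Agarwal, A., Dud\'ik, M., Langford, J., Jose, D., and Zitouni, I. (2017). Off-policy evaluation for slate recommendation. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Tanaka et~al.(2026)]{Tanaka}
Tanaka, K., Kawamura, K., Muroi, T., Narita, Y., Sasamoto, Y., Tateno, K., Udagawa, T., Du, W.-W., and Saito, Y. (2026). Off-policy evaluation for ranking policies under deterministic logging policies. arXiv:2603.21485.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\end{document}
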